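# Observability of Boolean control networks: The number of outputs and the size of observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many outputs must be added to a Boolean control network (BCN) so that its initial state can be determined under every input sequence. Outputs may be arbitrary Boolean functions of the state. For every BCN with $n$ state nodes and $m$ input nodes, the answer lies between $\lceil\delta\rceil$ and $\lceil\delta\rceil+m+4$. Here $\delta$ measures the one-step preimages and the periodic states that the existing outputs fail to separate. The gap does not depend on $n$, and it cannot be made smaller than $m-1$. A randomized algorithm, polynomial in the size of the transition table, finds such outputs.

We then study deterministic state observers. Every observable BCN with $q$ outputs has an observer with at most $30n$ nodes once $O(m+q)$ suitable outputs are added. Without additional outputs this fails. There are controllable and observable BCNs with two inputs and one output for which every observer needs more than $2^n/(16n)$ nodes, even if it only has to converge eventually.

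## I. Introduction

Boolean networks were introduced by Kauffman [1] in 1969 as models of genetic regulation. In 2009, Cheng and Qi [2] began the systematic study of the observability of Boolean control networks (BCNs). Four definitions have been in use since then. Zhang and Zhang [3] showed that they are pairwise nonequivalent and decided all four with the *weighted pair graph*; see also the survey [4]. The strongest definition is due to Fornasini and Valcher [5]. It requires that every input sequence allow the initial state to be determined. This is the definition used in the present paper.

A test for observability leaves two design questions open. If the test fails, how many outputs have to be added? If it succeeds, how large must an observer be? For complex linear systems both answers are classical [6]. The least number of outputs is the largest geometric multiplicity of an eigenvalue, and an observable system has an observer of its own dimension.

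For finite systems, the first question goes back to Kohavi and Lavallee [7], who added outputs to a sequential machine to break the cycles of its testing graph. Jungers and Blondel [8] proved that a related problem of coloring the vertices of a graph is NP-complete. When only individual nodes may be measured, there are an exact algorithm for conjunctive networks [9], a suboptimal algorithm for general BCNs [10], an exact covering formulation for networks without inputs [11], and bounds for special classes of update functions [12]. General output functions are constructed in [13] for networks without inputs. To our knowledge, no earlier result determines the optimum for general BCNs with an error independent of the size of the network.

On the second question, the general observers of [5], [14] have exponential complexity, as noted in [10]. Observers that compute the set of all consistent states are known to be large in the worst case [15]. These facts do not exclude a small observer that forgets information and converges later.

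In this paper we prove three results for BCNs with $n$ state nodes, $m$ input nodes and $q$ output nodes. As in the model of [3], an output is any Boolean function of the state.

1. The least number of outputs that must be added for observability lies between $\lceil\delta\rceil$ and $\lceil\delta\rceil+m+4$ (Theorem 3.1). The number $\delta$ comes from two counting obstructions, preimages and periodic states. Thus these are essentially the only obstructions.
2. If every input word $w$ fixes at most $2^{\rho|w|}$ states, then $O(m+\rho)$ random outputs determine the current state after $O(n)$ steps, with probability at least $1/2$ (Theorem 4.1). Consequently, adding $O(m+q)$ outputs to an observable BCN gives it an observer with at most $30n$ nodes (Corollary 4.3).
3. With its given outputs, an observable BCN may require more than $2^n/(16n)$ nodes in every deterministic observer (Theorem 5.1). Since $2^n$ nodes always suffice, this is tight up to a factor $16n$.

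The first two results are finite counterparts, for systems with inputs, of the embedding theorems of Krieger [16], Takens [17], and Sauer, Yorke and Casdagli [18]. Periodic points are an obstruction in those theorems too, but we do not use them. The first proof uses the entropy compression method of [19]–[21], and the work lies in extracting a cheaply described part from an arbitrary cycle of the pair graph. The third proof iterates a standard counting step from communication complexity, in a setting that resembles pointer chasing [22].

Section II gives the definitions. Section III determines the number of outputs. Section IV treats random outputs and small observers. Section V proves the lower bound for observers, and Section VI lists the remaining problems.

## II. Preliminaries

### A. Boolean control networks

We use the following notation.

- $\mathcal D=\{0,1\}$, and $\log$ is the logarithm to base $2$.
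- $X=\mathcal D^n$ is the set of states and $U=\mathcal D^m$ is the set of inputs, where $n,m\ge1$.
- $N=2^n$ and $M=2^m$.
- A *word* is a finite sequence of inputs, and $|w|$ is its length.

A BCN is a system

$$x(t+1)=f(u(t),x(t)),\qquad y(t)=h(x(t)),\tag{1}$$

with $f:U\times X\to X$ and $h:X\to\mathcal D^q$. We allow $q=0$, in which case the BCN has no outputs. *Adding $a$ outputs* means replacing $h$ by $(h,g)$ for some $g:X\to\mathcal D^a$.

We write $xw$ for the state reached from $x$ under the word $w$. For $w=u_0\dots u_{k-1}$, put

$$h(x,w)=\big(h(x),\,h(xu_0),\,\dots,\,h(xu_0\dots u_{k-2})\big).$$

This sequence has $k$ entries.

### B. Observability, reconstructibility and observers

**Definition 1** ([5]). BCN (1) is *observable* if any two distinct initial states produce different output sequences under every infinite input sequence. It is *observable with horizon $T$* if $u(0),\dots,u(T-1)$ and $y(0),\dots,y(T)$ always determine $x(0)$. It is *reconstructible with horizon $T$* if these data always determine $x(T)$, and *reconstructible* if this holds for some $T$.

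Every observable BCN has a finite horizon and is observable in the other three senses [3]. In particular, it is reconstructible.

**Definition 2.** An *observer with $s$ nodes* for BCN (1) is a system

$$\sigma(t+1)=F_t(\sigma(t),u(t),y(t)),\qquad \hat x(t)=G_t(\sigma(t),y(t)),$$

with $\sigma(t)\in\mathcal D^s$ and a fixed initial state $\sigma(0)$, that has the following property. For every $x(0)$ and every input sequence, $\hat x(t)=x(t)$ for all sufficiently large $t$.

The maps $F_t,G_t$ are arbitrary, and only the nodes are counted. Dependence on $t$ is allowed in order to strengthen the lower bound. The observers that we construct do not use it.

A BCN that is reconstructible with horizon $T$ has two standard observers [5]. One stores the last $T$ inputs and outputs in $T(m+q)$ nodes. The other stores the set of consistent states in $2^n$ nodes.

### C. The weighted pair graph

The vertices of the weighted pair graph [3] are the pairs $(x,x')$ with $h(x)=h(x')$. An input $u$ leads from $(x,x')$ to $(xu,x'u)$ whenever the latter is a vertex. We use ordered pairs, and name two configurations in this graph.

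- A *merge* is a triple $(x,x',u)$ with $x\ne x'$, $h(x)=h(x')$ and $xu=x'u$.
- A *twin cycle* is a triple $(x,x',w)$ with $x\ne x'$, $|w|\ge1$, $xw=x$, $x'w=x'$ and $h(x,w)=h(x',w)$.

The two trajectories of a twin cycle never meet, since otherwise they would end in the same state. The next statement is a form of the criteria in [3], [5].

**Proposition 2.1.** *A BCN is observable iff it has no merge and no twin cycle. A reconstructible BCN has no twin cycle.*

*Proof.* A merge gives two distinct initial states with the same output sequence. Repeating the word of a twin cycle gives two trajectories that have the same outputs and never meet. This contradicts both observability and reconstructibility.

Conversely, suppose two distinct initial states have the same outputs under some infinite input sequence. If the trajectories meet, the step leading to their first meeting is a merge. Otherwise some ordered pair occurs twice, which gives a twin cycle. ∎

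## III. Determining the number of additional outputs

### A. The observability defect

**Definition 3.** For BCN (1), let

$$d=\max_{u,\bar x,y}\big|\{x: xu=\bar x,\ h(x)=y\}\big|,$$

$$d_k=\max_{|w|=k,\;Y}\big|\{x: xw=x,\ h(x,w)=Y\}\big|\qquad(k\ge1).$$

Put $D=\max\{d,\ \sup_k d_k^{1/k}\}$. The *observability defect* is $\delta=\log D$.

By Proposition 2.1, a BCN is observable iff $\delta=0$. Let $a^*$ denote the least number of outputs whose addition makes the BCN observable.

**Theorem 3.1.** *For every BCN,*

$$\lceil\delta\rceil\le a^*\le\lceil\delta\rceil+m+4.$$

*Proof of the lower bound.* Suppose that $(h,g)$ is observable, where $g:X\to\mathcal D^a$. There is no merge, so the states counted by $d$ have different values of $g$. Hence $d\le2^a$. There is no twin cycle, so the states counted by $d_k$ have different sequences $g(x,w)$. Hence $d_k\le2^{ak}$. Therefore $\delta\le a$. ∎

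The upper bound follows from Theorem 3.5 below.

### B. Witnesses

Fix $a$, and call the elements of $\mathcal D^a$ *colors*. A *partial coloring* is a map $c:S\to\mathcal D^a$ with $S\subseteq X$.

Consider a merge or a twin cycle of BCN (1), with word of length $k$ and trajectories $x_0,\dots,x_k$ and $x'_0,\dots,x'_k$. For a merge, $k=1$. We call it a *conflict* of $c$ if

$$x_i,x_i'\in S\quad\text{and}\quad c(x_i)=c(x_i')\qquad(0\le i<k).$$

A partial coloring without conflicts is *safe*. Restrictions of safe colorings are safe. By Proposition 2.1, if $c$ is safe and $S=X$, then $(h,c)$ is observable.

A twin cycle can pass through the same states many times, so its length may far exceed the number of independent conditions it imposes on $c$. We therefore keep only an initial part of it. We stop as soon as the second trajectory reaches a state that either trajectory has already visited.

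**Definition 4.** Let $v,x'\in X$ and $w=u_0\dots u_{j-1}$ with $j\ge1$. Let $x_0,\dots,x_j$ and $x'_0,\dots,x'_j$ be the trajectories of $v$ and $x'$ under $w$. The pair $(w,x')$ is a *witness of length $j$ at $v$* if

- (W1) $h(x_i)=h(x_i')$ for $0\le i<j$;
- (W2) $x_i'\notin\{x_0,\dots,x_i,x_0',\dots,x_{i-1}'\}$ for $0\le i<j$;
- (W3) $x_j'\in\{x_0,\dots,x_j,x_0',\dots,x_{j-1}'\}$.

The witness is *active* for $c$ if $c(x_i)$ and $c(x_i')$ are defined and equal for $0\le i<j$. Its *erasure set* is

$$E=\{v,x_1',\dots,x_{j-1}'\}.$$

By (W2), $|E|=j$ and $x_0'\notin E$. The next lemma shows that the number of witnesses is bounded independently of $N$.

**Lemma 3.2.** *There are at most $(2j+1)(MD)^j$ witnesses of length $j$ at any state $v$.*

*Proof.* Fix one of the $M^j$ words $w$. This determines $x_0,\dots,x_j$, and by (W1) it determines $h(x_i')$ for all $i<j$. So once $x'_{l+1}$ is known, with $l<j$, there are at most $d$ choices for $x_l'$. Condition (W3) leaves $2j+1$ cases.

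If $x_j'=x_i$ for a given $i\le j$, then $x_j'$ is known. Going backward gives at most $d^j$ choices for $x_0'$.

If $x_j'=x_i'$ for a given $i<j$, then $x_i'$ is fixed by $u_i\dots u_{j-1}$, and its outputs along this word are prescribed. There are at most $d_{j-i}\le D^{j-i}$ choices for $x_i'$, and then at most $d^i$ choices for $x_0'$.

Each case thus contributes at most $D^j$ witnesses. ∎

**Lemma 3.3.** *Let $c:S\to\mathcal D^a$ and $v\in S$.*

*(i) If $c$ is not safe but its restriction to $S\setminus\{v\}$ is safe, then $c$ has an active witness at $v$.*

*(ii) An active witness at $v$ and the restriction of $c$ to $S\setminus E$ together determine $c$.*

*Proof.* (i) Take a conflict of $c$, of length $k$. The state $v$ occurs among $x_i,x_i'$ with $i<k$. After rotating the word of a twin cycle and exchanging the trajectories if necessary, we may assume $x_0=v$.

We have $x_0'\neq x_0$. Moreover, $x_k'=x_k$ for a merge, and $x_k'=x_0'$ for a twin cycle. So the least $j$ satisfying (W3) has $1\le j\le k$. The first $j$ letters and the state $x_0'$ form an active witness.

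(ii) Since $x_0'\notin E$, we recover $c(v)=c(x_0')$. Then we recover $c(x_i')=c(x_i)$ for $i=1,\dots,j-1$, in this order. By (W2), the state $x_i$ is none of $x_i',\dots,x_{j-1}'$. Its color has therefore either not been erased or already been recovered. ∎

### C. Constructing the outputs

**Algorithm 3.4.** Fix an order on $X$ and start with the empty partial coloring. Repeat the following round until all states are colored.

1. Let $v$ be the first uncolored state.
2. Give $v$ a uniformly random color from $\mathcal D^a$.
3. If the coloring is no longer safe, choose an active witness at $v$ by a fixed rule, and uncolor its erasure set.

The erasure set contains $v$, so the coloring is safe after every round. Conflicts can be found by searching the weighted pair graph, and the proof of Lemma 3.3 extracts a witness from a conflict. A round therefore takes time polynomial in $M$, $N$ and $a$.

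**Theorem 3.5.** *Let $a\ge\delta+m+4$, and let $r\ge1$ be an integer. With probability at least $1-2^{-r}$, Algorithm 3.4 stops within $2aN+2r$ rounds. Whenever it stops, its coloring $c$ makes $(h,c)$ observable.*

*Proof.* The last assertion has been shown above. Put $A=2^a\ge16MD$. We count the sequences of $t$ colors on which the algorithm has not stopped after $t$ rounds.

For each such sequence, form a *record* with one entry per round. If nothing is erased, the entry is a fixed symbol, to which we assign the length $0$. Otherwise the entry consists of the length $j$ of the chosen witness and its position in a fixed list of all witnesses of length $j$ at $v$. By Lemma 3.2, there are at most $(2j+1)(MD)^j$ possible entries of length $j$, for every $j\ge0$.

Reading the record forward determines, round by round, the set of colored states, the state $v$ and the witness. Given also the final partial coloring, Lemma 3.3(ii) lets us undo the rounds in reverse order and recover every random color. So the color sequence is determined by the record and by one of at most $A^N$ final colorings.

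To count the records, put $\beta=3MD$ and give an entry of length $j$ the weight $\beta^{1-j}$. Such a round changes the number of colored states by $1-j$. Hence the product of the weights in a record is $\beta^{|S|}\ge1$, where $S$ is the final set of colored states. The number of records is therefore at most

$$\Big(\sum_{j\ge0}(2j+1)(MD)^j\beta^{1-j}\Big)^t=\Big(\beta\sum_{j\ge0}\frac{2j+1}{3^j}\Big)^t=(9MD)^t.$$

Thus the probability of not stopping within $t$ rounds is at most

$$A^N(9MD/A)^t\le2^{aN}(9/16)^t.$$

Since $(9/16)^2<1/2$, this is at most $2^{-r}$ for $t=2aN+2r$. ∎

Taking $a=\lceil\delta\rceil+m+4$ completes the proof of Theorem 3.1.

**Remark 3.1.** There is no need to compute $\delta$. Run the algorithm for $a=0,1,\dots,n-1$, allowing $2aN+2r$ rounds each time, and return the first complete coloring. If there is none, return the identity map of $X$. The resulting BCN is always observable, and with probability at least $1-2^{-r}$ at most $a^*+m+4$ outputs are added. The running time is polynomial in $M$, $N$ and $r$. Like the tests in [3], it is exponential in $n$.

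**Example 3.6.** The running example of [3] has states $1,2,3,4$ with outputs $1,2,2,2$. The first input sends these states to $1,2,2,1$, and the second sends them to $1,1,4,1$. Here $d=2$. Only the states $1$ and $2$ lie on cycles, and their outputs differ, so $\delta=1$. One output must be added, and the indicator function of state $2$ suffices.

### D. Sharpness and typical networks

The term $m$ in Theorem 3.1 cannot be removed.

**Proposition 3.7.** *Let $m,\delta_0\ge1$ be integers. For all sufficiently large $n$, there are two BCNs without outputs, both of defect $\delta_0$, such that $a^*=\delta_0$ for the first and $a^*\ge\delta_0+m-1$ for the second.*

*Proof.* The first BCN ignores its input, shifts its state by $\delta_0$ positions, and fills the free positions with zeros. Then $d=2^{\delta_0}$ and $d_k=1$. Observing the $\delta_0$ bits that are about to be lost makes it observable.

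For the second, put $\nu=\delta_0+m-1$. Let $V$ and $W$ be $\mathbb F_2$-subspaces of the field $\mathbb F_{2^\nu}$, of dimensions $m$ and $\delta_0$. Let $P$ be an $\mathbb F_2$-linear map of this field to itself with kernel $W$. Choose a surjection $u\mapsto\alpha_u$ from $U$ onto $V\setminus\{0\}$. On the state set $\mathbb F_{2^\nu}\times\mathbb Z_{2^{n-\nu}}$, define

$$(\xi,i)u=(P(\alpha_u\xi),\,i+1).$$

Then $d=2^{\delta_0}$. Take $n$ so large that $2^{n-\nu}\ge n$. A nonempty word that fixes a state has length at least $n$, so $d_k\le2^k$ for all $k$. Hence $\delta=\delta_0$.

For $\xi\ne\xi'$, the subspaces $(\xi-\xi')V$ and $W$ have dimensions adding up to $\nu+1$. They therefore share a nonzero element, and some input sends $(\xi,0)$ and $(\xi',0)$ to the same state. All $2^\nu$ states $(\xi,0)$ must consequently receive different outputs. ∎

Theorem 3.1 also gives the number of outputs for almost all networks.

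**Corollary 3.8.** *Fix $m$, let $q=0$, and choose $f$ uniformly at random. With probability tending to $1$ as $n\to\infty$,*

$$a^*=\log n-\log\log n+O(1),$$

*where the bound on the last term depends only on $m$.*

*Proof.* If $N$ balls are thrown independently and uniformly into $N$ bins, the largest load is $(1+o(1))\ln N/\ln\ln N$ with probability tending to $1$ [23]. Hence $d=\Theta(n/\log n)$.

Fix a state $x$ and a word $w$ of length $k$, and reveal the values of $f$ as the trajectory needs them. The equality $xw=x$ requires one of at most $k$ newly revealed values to be $x$. So the expected number of states fixed by $w$ is at most $k$. By Markov's inequality, the probability that $d_k>n^{k/2}$ for some $k$ is at most

$$\sum_{k\ge1}k\,(M/\sqrt n)^k=o(1).$$

Thus $D=\Theta(n/\log n)$, and Theorem 3.1 applies. ∎

## IV. Random outputs and small observers

Theorem 3.1 does not control the horizon. The general bound in [3] is the number of non-diagonal vertices of the weighted pair graph, which is exponential in $n$. We now show that a few random outputs reconstruct the state in linear time.

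Define

$$\rho=\log\max\Big\{1,\ \sup_{|w|\ge1}|\{x:xw=x\}|^{1/|w|}\Big\}.$$

This number depends only on $f$. In a reconstructible BCN, the states fixed by $w$ have different output sequences by Proposition 2.1. Therefore

$$\text{reconstructibility with $q$ outputs implies }\rho\le q.\tag{2}$$

**Theorem 4.1.** *Let $\kappa\ge m+\rho+1$ and $r\ge1$ be integers, and put $\ell=\lceil n/\kappa\rceil$ and $a=6\kappa+2r$. Let $g:X\to\mathcal D^a$ be a random map whose values at any $2\ell$ or fewer distinct states are independent and uniform. With probability at least $1-2^{1-r}$, the BCN with dynamics $f$ and output $g$ alone is reconstructible with horizon $3\ell$.*

*Proof.* Put $K=2^\kappa$. Then $M2^\rho\le K/2$ and $N\le K^\ell$.

*Step 1: states that follow short cycles.* Say that $x$ *returns under* $w$ if some nonempty prefix of $w$ fixes $x$. The number of pairs $(x,w)$ with $|w|=j$ such that $x$ returns under $w$ is at most

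$$M^j\sum_{i=1}^j2^{\rho i}\le j(K/2)^j\le K^j.\tag{3}$$

For $1\le j<\ell$, let $B_j$ consist of all states $xw$ such that $|w|\le j$ and $x$ returns under $w$. For $j\ge\ell$, put $B_j=X$. The sets $B_j$ increase with $j$, and

$$|B_j|\le K^j.\tag{4}$$

For $j\ge\ell$ this follows from $N\le K^\ell$. For $j<\ell$ it follows from (3), because

$$\sum_{i\le j}i(K/2)^i\le\frac{j(j+1)}2(K/2)^j\le K^j.$$

*Step 2: a family of tests.* For $1\le j\le\ell$, a *test of length $j$* is a triple $(x,x',w)$ with $|w|=j$ whose trajectories $x_i,x_i'$ satisfy the following conditions:

- $x'\in B_{2j}$;
- $j=\ell$, or $x$ returns under $w$;
- $x_1,\dots,x_j$ are distinct, and $x_i\ne x_i'$ for $1\le i\le j$.

There are at most $K^{3j}$ tests of length $j$. For $j<\ell$ this follows from (3) and (4), and for $j=\ell$ it follows from $N^2M^\ell\le K^{3\ell}$.

Say that $g$ *fails* the test if $g(x_i)=g(x_i')$ for all $1\le i\le j$. The graph formed by the edges $\{x_i,x_i'\}$, $1\le i\le j$, has between $j$ and $2j$ vertices. Each of its components has at least two vertices, so a spanning forest has at least $j/2$ edges. Hence $g$ fails the test with probability at most $2^{-aj/2}$. The probability of failing any test is at most

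$$\sum_{j\ge1}K^{3j}2^{-aj/2}=\sum_{j\ge1}2^{-rj}\le2^{1-r}.$$

*Step 3: a long ambiguity contains a failed test.* Suppose that $x(t)$ and $x'(t)$, $0\le t\le3\ell$, are trajectories with the same inputs and the same $g$-outputs, and that $x(3\ell)\ne x'(3\ell)$. Then they differ at all these times.

For $\ell\le t\le3\ell$, let $b(t)$ be the largest $b\le\ell$ such that $x(t-b+1),\dots,x(t)$ are distinct. If $b(t)<\ell$, then $x(t-b(t))$ returns under $u(t-b(t))\dots u(t-1)$. So $x(t)\in B_{b(t)}$ in every case. Define $b'(t)$ in the same way from $x'$, and put $\lambda(t)=\max\{b(t),b'(t)\}$. Both $x(t)$ and $x'(t)$ lie in $B_{\lambda(t)}$.

Set $t_0=3\ell$ and $t_{i+1}=t_i-\lambda(t_i)$. Stop at the first $i$ for which

$$\lambda(t_{i+1})\le2\lambda(t_i).$$

Until then the values of $\lambda$ more than double, so

$$\lambda(t_0)+\dots+\lambda(t_i)<2\lambda(t_i)\le2\ell.$$

Thus every time considered exceeds $\ell$, and $\lambda$ is defined there. The procedure stops because $\lambda\le\ell$.

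Put $j=\lambda(t_i)$. By symmetry we may assume $j=b(t_i)$. We have $x'(t_{i+1})\in B_{\lambda(t_{i+1})}\subseteq B_{2j}$. Therefore

$$\big(x(t_{i+1}),\ x'(t_{i+1}),\ u(t_{i+1})\dots u(t_i-1)\big)$$

is a test of length $j$, and $g$ fails it. ∎

Taking $r=2$ and using (2) gives the following result.

**Corollary 4.2.** *The least number of outputs that make the dynamics $f$ reconstructible lies between $\lceil\rho\rceil$ and $6(\lceil\rho\rceil+m)+10$.*

The next corollary replaces an exponential horizon by a linear one.

**Corollary 4.3.** *Let BCN (1) be reconstructible. One can add at most $6(m+q)+10$ outputs, computed by circuits of size polynomial in $n$, so that the new BCN is reconstructible with horizon*

$$T=3\lceil n/(m+q+1)\rceil$$

*and has an observer with at most $30n$ nodes. If BCN (1) is observable, the new BCN is observable with horizon $T$.*

*Proof.* Put $\kappa=m+q+1\ge2$ and $a=6\kappa+4$. If $a\ge n$, add all $n$ state nodes as outputs.

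Otherwise, identify $X$ with $\mathbb F_{2^n}$. Let $g$ consist of the first $a$ bits of a uniformly random polynomial of degree less than $2\ell$ over this field. It has circuits of polynomial size, and it has the independence required by Theorem 4.1. By (2), that theorem applies with $r=2$. So with probability at least $1/2$, the map $g$ gives reconstructibility with horizon $T=3\ell$.

Since $2\le\kappa<n/6$, storing the last $T$ inputs and values of $g$ takes

$$3\ell(m+a)\le3\Big(\frac n\kappa+1\Big)(7\kappa+3)\le\frac{51}2(n+\kappa)\le30n$$

nodes.

If BCN (1) is observable, then neither it nor the new BCN has a merge. Two trajectories with the same inputs and outputs that coincide at time $T$ must then coincide at time $0$. ∎

**Remark 4.1.** The random outputs in this proof are chosen using only $n$, $m$ and $q$, without looking at $f$ or $h$. The horizon is optimal up to a constant factor for this number of outputs, because observability with horizon $T$ and $q'$ outputs requires $(T+1)q'\ge n$.

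## V. Observable networks without small observers

We now show that the additional outputs in Corollary 4.3 cannot be dispensed with. Recall that a BCN is *controllable* if every state can be steered to every state.

**Theorem 5.1.** *For every $n\ge4$, there is a controllable and observable BCN with $n$ state nodes, two input nodes and one output node for which every observer has more than $2^n/(16n)$ nodes. Its update functions are formulas of size $O(n)$.*

### A. The network

Put $k=n-3$ and $R=2^k$. The state nodes are $e,z_0,\dots,z_{k-1},b,p$, and the output is $y=e$. We identify $z=(z_0,\dots,z_{k-1})$ with the integer $\sum_iz_i2^i$. The input is $(\mu,\nu)\in\mathcal D^2$, and a superscript $+$ denotes the next value of a node.

If $\mu=1$, the network performs a *shift*:

$$(e,z_0,\dots,z_{k-1},b,p)^+=(z_0,\dots,z_{k-1},b,p,\nu).$$

If $\mu=0$, it performs a *tick*. With $\omega=z_0\wedge\dots\wedge z_{k-1}$,

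$$z^+=z+1\bmod R,\qquad b^+=b\oplus(\omega\wedge\nu),\qquad p^+=p\oplus\omega.$$

To define $e^+$ for a tick, put $\gamma=z+R(1-p)$. Each tick increases $\gamma$ by $1$ modulo $2R$. Set

$$e^+=\begin{cases}1,&\gamma=2R-1,\\ b,&\gamma=0,\\0,&\text{otherwise.}\end{cases}$$

Each update function is a formula of size $O(n)$. Any state can be reached from any other by $n$ shifts, so the network is controllable.

**Lemma 5.2.** *This BCN is observable.*

*Proof.* Suppose two distinct initial states have the same outputs under some infinite input sequence. Their values of $e$ agree, so their vectors $(z_0,\dots,z_{k-1},b,p)$ differ. Consider the first position at which these vectors differ.

A tick adds to each coordinate, modulo $2$, a function of the earlier coordinates and the input. It therefore preserves this position. A shift lowers the position by one, unless it is already the first, in which case the next outputs differ. Hence only finitely many shifts occur, and the vectors still differ after the last one.

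From then on there are only ticks. Two consecutive ticks produce the outputs $0,1$ exactly when they are applied at $\gamma=2R-2$ and $\gamma=2R-1$. Equal outputs thus force equal values of $\gamma$, and hence of $z$ and $p$. The two values of $b$ must then differ, and ticks preserve this difference. The next tick at $\gamma=0$ displays it in the output, which is a contradiction. ∎

### B. The lower bound

A *table* is a map $\theta:\mathcal D^k\to\mathcal D$. The *round* with table $\theta$ consists of $R$ ticks, with

$$\nu=\theta(R-1),\ \theta(R-2),\ \dots,\ \theta(0),$$

followed by a shift with $\nu=1$.

Start a round in a state with $b=0$ and $p=1$. The ticks are applied at $\gamma=z,z+1,\dots,z+R-1$. None of these values is $2R-1$, and the value $0$ can occur only at the first tick, when $b=0$. So all ticks produce the output $0$. Exactly one tick has $\omega=1$, and it sets $b=\theta(z)$ and $p=0$. After the ticks, $z$ is back at its initial value. The whole round therefore acts by

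$$(e,z,0,1)\longmapsto\big(z_0,\ (z_1,\dots,z_{k-1},\theta(z)),\ 0,\ 1\big).\tag{5}$$

Fix an observer with $s$ nodes. During the round it reads the table and the outputs $e,0,\dots,0$. Its state at the end of the round thus depends on its previous state, on $e$, on $\theta$ and on the time, but not on $z$.

A *cloud* at a given time is a triple $(\sigma,e,Z)$ with $Z\subseteq\mathcal D^k$. It stands for all joint states in which the observer is in state $\sigma$ and the BCN is in a state $(e,z,0,1)$ with $z\in Z$. A cloud *follows* an earlier cloud if each of its joint states is reached, under some inputs, from a joint state of the earlier one.

**Lemma 5.3.** *Every cloud $(\sigma,e,Z)$ with $|Z|\ge R/2$ is followed, $k$ rounds later, by a cloud $(\sigma',e',Z')$ with $|Z'|\ge R-ks$.*

*Proof.* First consider one round, starting from an arbitrary cloud $(\sigma,e,Z)$. There are $2^R$ tables and $2^s$ observer states. So some set $\Theta$ of at least $2^{R-s}$ tables leads the observer to the same state $\tau$. There are at most $s$ arguments at which all tables in $\Theta$ agree.

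For $y\in\mathcal D$, put

$$Z^y=\{(z_1,\dots,z_{k-1},\theta(z)):\ z\in Z,\ z_0=y,\ \theta\in\Theta\}.$$

By (5), both clouds $(\tau,y,Z^y)$ follow the given one. All but at most $s$ elements of $Z$ contribute two elements, and the others contribute one. Hence

$$|Z^0|+|Z^1|\ge2|Z|-s.$$

Apply this construction to each of the two new clouds, and continue for $k$ rounds. Let $\Sigma_i$ be the total size of the $2^i$ sets obtained after $i$ rounds. Then $\Sigma_{i+1}\ge2\Sigma_i-2^is$, so

$$\Sigma_k\ge R|Z|-kRs/2.$$

In $k$ rounds, the bits shifted out are exactly the bits of the initial $z$. A final set $Z^{y_1\dots y_k}$ is therefore empty unless $(y_1,\dots,y_k)\in Z$. So at most $|Z|$ final sets are nonempty, and one of them has size at least

$$R-\frac{kRs}{2|Z|}\ge R-ks.\qquad∎$$

*Proof of Theorem 5.1.* Suppose that $ks<R/2$. Start at time $0$ with the cloud $(\sigma(0),0,\mathcal D^k)$. Lemma 5.3 gives a following cloud with at least $R/2+1$ elements.

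The observer makes the same estimate on all joint states of this cloud, so it is correct on at most one. Delete that one, if it exists. At least $R/2$ elements remain, and Lemma 5.3 applies again.

We obtain an infinite sequence of nonempty finite clouds, each following the previous one. The estimate is wrong throughout every cloud after the first. By König's lemma, a single trajectory of the BCN and the observer passes through all of them. Along it the observer is wrong infinitely often, contrary to Definition 2. Therefore

$$s\ge\frac R{2k}=\frac{2^{n-4}}{n-3}>\frac{2^n}{16n}.\qquad∎$$

**Remark 5.1.** By Corollary 4.3, adding at most $28$ outputs to this network gives it an observer with at most $30n$ nodes. A constant number of outputs can thus reduce the number of observer nodes from exponential to linear.

## VI. Concluding remarks

We have determined, to within $m+4$, how many outputs must be added to a BCN to make it observable under every input sequence. We have also shown that the largest observer needed for an observable BCN with $n$ state nodes has between $2^n/(16n)$ and $2^n$ nodes, and that $O(m+q)$ further outputs reduce this number to $O(n)$.

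Three problems remain open.

First, the upper bound of Theorem 3.1 holds for all four types of observability in [3], but the lower bound is specific to the strongest type. For example, let one input act as the identity and the other as a shift register. Without outputs the defect is $n$, yet one output gives the other three types. Which invariants govern the number of outputs for those types?

Second, Corollary 4.2 is tight only up to a constant factor and an additive $O(m)$. We do not know whether $\rho+m+O(1)$ outputs always give reconstructibility. Nor do we know whether the number of outputs in Theorem 3.1 can always be combined with a horizon $O(n)$.

Third, does every observable BCN have an observer with $O(2^n/n)$ nodes?
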